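# A Short Proof of the Sample Complexity Bound for PELEG in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit PELEG, the algorithm of Zaki, Mohan and Gopalan for fixed-confidence best arm identification in linear bandits, and give a short, self-contained proof of its sample complexity bound. One test vector replaces the geometric case analysis of the stopping rule, and one potential function bounds the length of a phase. The theorem is false as literally printed, and we give counterexamples. In particular, the step size of the exponential weights learner, which the pseudocode leaves open, cannot be tuned as the original appendix suggests. With a suitable step size we obtain the bound of that appendix, with the same constants, under the side conditions that its derivation already uses. The proof also gives an explicit bound for every instance and every confidence level.

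## 1 Introduction

In best arm identification, a learner samples noisy rewards until it can name the arm of largest mean with error probability at most $\delta$. In a linear bandit the means are an unknown linear function of known feature vectors, so choosing the samples is a problem of experimental design. Zaki et al [1] proposed the *Phased Elimination Linear Exploration Game* (PELEG), which finds its design by playing exponential weights against a best response. Their main theorem bounds its sample complexity in terms of the instance-dependent lower bound.

In this paper we prove that bound using only the Cauchy–Schwarz inequality, a subgaussian tail bound, and the inequality $e^z\le 1+(e-1)z$ on $[0,1]$.

Some care is needed with the statement, which appears in [1] as Theorem 1 and again as Theorem 2 (Appendix F).

- Theorem 1 omits a constant factor $(\sqrt2-1)^{-2}$ that is present in Theorem 2. We prove the bound of Theorem 2.
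- The derivation assumes that $\delta$ is small (Lemma 2 of [1]) and that all gaps are below $1/2$ (the inclusion $\mathcal X_1\subseteq\mathcal S_1$). Neither theorem says so. We cover this regime, and give explicit correction terms outside it.
- The pseudocode specifies no step size, and the appendices tune it to the time horizon. We use a different one, which is constant within each phase when $\delta$ is small.

Appendix F shows that the claim becomes false if any one of these points is ignored.

### 1.1 Related Work

Fiez et al [2] introduced the elimination scheme that PELEG uses. Our elimination argument, and the comparison of each phase with the optimal design, follow them. Degenne et al [3] brought no-regret learners to pure exploration, and the tracking rule and the upper bound in Lemma 3 are theirs. Degenne et al [4] extend that approach to linear bandits, with different algorithms and a known bound on the parameter. The potential argument for exponential weights against a best response is that of Freund and Schapire [5]. Capping the step size and counting the capped rounds separately is an idea of Garg and Könemann [6]. Our lower bound for tracking is an online analogue of the efficient rounding guarantee of Pukelsheim and Rieder [7].

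A later conference paper on PELEG [8] announces further guarantees, including asymptotic optimality. We have not examined its proofs, and our comments concern [1] only. Table 1 compares the two analyses.

| Step | Zaki et al [1] | This paper |
|---|---|---|
| Accuracy at the end of a phase | Four cases, Lagrange multipliers, five auxiliary vectors | One test vector |
| Length of a phase | $\sqrt t$ regret, mixed strategies, an implicit inequality in two regimes | One potential and a count of rounds |
| Sum over phases | Auxiliary design problems and a proposition from [2] | One comparator for all phases |

*Table 1: Ingredients of the two analyses.*

## 2 Problem Statement and Notation

The arm set $\mathcal X=\{x_1,\dots,x_K\}$ consists of $K\ge2$ distinct vectors that span $\mathbb R^d$ and satisfy $\|x_k\|_2\le1$. Pulling $x$ returns ${\theta^*}^Tx+\xi$, where $\theta^*$ is unknown and $\xi$ is zero-mean and $1$-subgaussian given the past. The best arm $x^*$ is unique. The gap of $x$ is $\Delta_x={\theta^*}^T(x^*-x)$, and $\Delta_{\min},\Delta_{\max}$ are the smallest and largest positive gaps. We fix $\delta\in(0,1)$.

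Write $\|y\|_A^2=y^TAy$, and let $W(w)=\sum_kw^kx_kx_k^T$ for a probability vector $w$. Put
$$
\kappa=\sqrt2-1,\qquad C=\lambda_{\min}\Big(\sum_kx_kx_k^T\Big),\qquad
D_{\theta^*}=\max_w\min_{x\ne x^*}\frac{\Delta_x^2}{\|x^*-x\|^2_{W(w)^{-1}}}.
$$
For singular $W$, read $\|y\|_{W^{-1}}$ as $\sup\{\lambda^Ty:\|\lambda\|_W\le1\}$. Fix a maximizer $w_*$ and let $W_*=W(w_*)$. By Cauchy–Schwarz,
$$
|\lambda^T(x^*-x)|\le\frac{\Delta_x\,\|\lambda\|_{W_*}}{\sqrt{D_{\theta^*}}}\qquad\text{for all }\lambda\in\mathbb R^d,\ x\in\mathcal X. \tag{1}
$$
This is the only property of $D_{\theta^*}$ that the proof needs.

## 3 Overview of Proof Techniques

A phase of PELEG continues as long as a certain set $\Lambda$ contains a vector with $\|\lambda\|_V\le r$, where $V$ is the design matrix. We use this rule in both directions.

**When a phase has ended.** If some difference of active arms were still poorly estimated, we could write down such a vector explicitly. So every difference is well estimated.

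**While a phase is running.** Such a vector exists, so the learner's total gain against the best response is at most about $r^2$. Its potential therefore stays bounded. Each round adds a definite amount to the exponents of its weights, so there cannot be many rounds. This is why we tune the step size to $r^2$ and not to the horizon.

## 4 Algorithm and Sample Complexity Bound

**Algorithm 1 (PELEG [1]).** Set $\mathcal X_1=\mathcal X$. For $m=1,2,\dots$, while $|\mathcal X_m|>1$, run the following phase. Then return the remaining arm.

1. *Parameters.* With $L_m=\max_{x,x'\in\mathcal X_m}\|x-x'\|_2$, set
$$
r_m^2=8\log\frac{K^2m^2}{\delta},\qquad D_m^2=\frac{4\kappa^2C}{L_m^2\log K},\qquad \epsilon_m=2^{-(m+1)}\min\Big\{1,\frac{D_m\sqrt C}{r_m}\Big\},
$$
$$
\Lambda_m=\{\lambda:\ \|\lambda\|_2\le D_m\text{ and }\lambda^T(x-x')\ge\epsilon_m\text{ for some }x,x'\in\mathcal X_m\}.
$$
2. *Burn-in.* Pull each arm of $\mathcal X$ once. Set $t=K$, $S_K^k=1$ and $Z_K^k=0$. Throughout, $n_t^k$ counts the pulls of arm $k$ in the first $t$ rounds of this phase, and $V_t=\sum_kn_t^kx_kx_k^T$.
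3. While some $\lambda\in\Lambda_m$ has $\|\lambda\|_{V_t}\le r_m$, increase $t$ by one and do the following.
   - *MAX player.* Form the probability vector $w_t^k\propto\exp(Z_{t-1}^k)$. Set $W_t=W(w_t)$ and $S_t=S_{t-1}+w_t$.
   - *MIN player.* Choose $\lambda_t\in\arg\min_{\lambda\in\Lambda_m}\|\lambda\|^2_{W_t}$.
   - *Update.* Set $U_t^k=(\lambda_t^Tx_k)^2$ and $Z_t=Z_{t-1}+\eta_tU_t$.
   - *Tracking.* Pull an arm $k_t\in\arg\min_k n_{t-1}^k/S_t^k$.
4. *Elimination.* Let $N_m=t$, and let $\hat\theta_m$ be the least squares estimate from this phase. Form $\mathcal X_{m+1}$ by deleting each $x\in\mathcal X_m$ such that $\hat\theta_m^T(x'-x)>2^{-(m+2)}$ for some $x'\in\mathcal X_m$.

In phase $m$ we use the step size
$$
\eta_t=\min\Big\{\eta,\ \frac1{\max_kU_t^k}\Big\},\qquad \eta=\frac{20\log K}{r_m^2}. \tag{2}
$$
To state the result, put
$$
M=\max\Big\{1,\log_2\frac1{\Delta_{\min}}\Big\},\qquad \ell=\log\frac{M^2K^2}{\delta},\qquad
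F=\frac1{D_{\theta^*}}\Big(\frac{2048\,\ell^2\log K}{\kappa^2C^2}+256\,\ell\Big).
$$

**Theorem 1 (Sample complexity of Algorithm 1).** *For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$, PELEG with step size (2) returns $x^*$ after $\tau$ rounds, where*
$$
\tau\le\tfrac{39}{40}\,\big(M-1+4\Delta_{\max}^2\big)\,F+60\,MK\log K. \tag{3}
$$
*In particular, suppose that $\Delta_{\max}\le1/2$ and that $\delta$ is small enough for $F\ge2400K\log K$. Then $\tau\le MF$, that is,*
$$
\tau\le2048\,\frac{\log_2(1/\Delta_{\min})}{D_{\theta^*}}\cdot\frac{\ell^2\log K}{(\sqrt2-1)^2C^2}+256\,\frac{\log_2(1/\Delta_{\min})}{D_{\theta^*}}\,\ell. \tag{4}
$$

**Note 1.** Inequality (4) is exactly the bound in Theorem 2 of [1].

**Note 2.** Since $U_t^k\le D_m^2$, the cap in (2) is inactive whenever $r_m^2\ge20D_m^2\log K$. For small $\delta$, the regime analysed in [1], the MAX player is therefore ordinary exponential weights with a constant step size. The cap serves only to extend the result to every $\delta$.

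## 5 Outline of the Sample Complexity Analysis

The proof rests on two deterministic lemmas. It is given in full in Appendices A–E.

**1. Accuracy at the end of a phase.** The first lemma depends only on the burn-in and the stopping rule.

**Lemma 1 (Key Lemma).** *At the end of phase $m$, all $x,x'\in\mathcal X_m$ satisfy $\|x-x'\|_{V_{N_m}^{-1}}\le2^{-(m+1)}/r_m$.*

A tail bound then shows that, with high probability, only arms of gap at most $2^{-m}$ enter phase $m\ge2$.

**2. Length of a phase.** The second lemma converts a bound on the gaps into a bound on the number of pulls.

**Lemma 2 (Phase length).** *If every arm of $\mathcal X_m$ has gap at most $g$, then*
$$
N_m\le\frac{39}{5}\cdot\frac{g^2r_m^2}{\epsilon_m^2D_{\theta^*}}+60K\log K.
$$

With $g=2^{-m}$ the powers of two cancel, so all phases after the first obey the same bound. There are at most $M$ phases.

## 6 Concluding Remarks

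Once exponential weights is tuned to the total gain of a phase, the guarantee for PELEG follows from a few elementary estimates. The burn-in forces an additive term of order $K$ per phase in (3). We do not know whether the additional factor $\log K$ in that term can be removed.

## Appendix A. Tracking lemma

Within a single phase we drop the index $m$.

**Lemma 3.** *For every arm $k$ and all rounds $t\ge K$ of a phase, $n_t^k\le S_t^k+1$. For every later round $T$ of that phase, $n_T^k\ge\big(1-\frac K{T-t}\big)S_t^k$.*

*Proof.* In round $s>K$ we have $\sum_jn_{s-1}^j<\sum_jS_s^j=s$. So the arm pulled has ratio $n_{s-1}^j/S_s^j<1$, which gives the first claim.

For the second, let $q=n_T^k/S_t^k$; we may assume $q\le1$. In each round of $(t,T]$, arm $k$ has ratio at most $q$, and hence so does the arm pulled. If arm $j$ is pulled in $(t,T]$, its last pull there gives $n_T^j\le1+qS_T^j$. Otherwise $n_T^j=n_t^j\le1+S_t^j$. In both cases
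$$
n_T^j\le1+S_t^j+q\,(S_T^j-S_t^j).
$$
Summing over $j$ gives $T\le K+t+q(T-t)$, as required. ∎

## Appendix B. Proof of the Key Lemma

Let $V=V_{N_m}$, $y=x-x'$ and $\sigma=\|y\|_{V^{-1}}$. Suppose that $\sigma>2^{-(m+1)}/r$. The vector $\lambda=\epsilon V^{-1}y/\sigma^2$, which also occurs in one subcase of [1], satisfies
$$
\lambda^Ty=\epsilon,\qquad \|\lambda\|_V=\epsilon/\sigma<\min\{r,\ D\sqrt C\}.
$$
The burn-in gives $V\succeq CI$, so $\|\lambda\|_2\le D$. Thus $\lambda\in\Lambda$ and $\|\lambda\|_V\le r$, and the phase cannot have ended. ∎

## Appendix C. Proof of the bound on phase length

For $\lambda\in\Lambda$, choose $x,x'\in\mathcal X_m$ with $\lambda^T(x-x')\ge\epsilon$. Applying (1) to $x$ and $x'$ gives $\epsilon\le2g\|\lambda\|_{W_*}/\sqrt{D_{\theta^*}}$. Hence, in every round $s>K$,
$$
\sum_kw_*^kU_s^k=\|\lambda_s\|^2_{W_*}\ge\gamma:=\frac{\epsilon^2D_{\theta^*}}{4g^2}. \tag{5}
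$$

Suppose the phase continues after round $T=t+11K$, where $t\ge K$. Then some $\lambda\in\Lambda$ has $\|\lambda\|_{V_T}\le r$. Each $\lambda_s$ is a best response, and Lemma 3 gives $S_t^k\le1.1\,n_T^k$. Therefore
$$
\sum_{s=K+1}^t\|\lambda_s\|^2_{W_s}\le\sum_{s=K+1}^t\|\lambda\|^2_{W_s}\le\sum_kS_t^k(\lambda^Tx_k)^2\le1.1\,r^2. \tag{6}
$$

Let $\Phi_s=\sum_k\exp(Z_s^k)$, so that $\Phi_K=K$. Since $0\le\eta_sU_s^k\le1$ and $\eta_s\le\eta$,
$$
\frac{\Phi_s}{\Phi_{s-1}}=\sum_kw_s^ke^{\eta_sU_s^k}\le1+(e-1)\,\eta\,\|\lambda_s\|^2_{W_s}.
$$
Take logarithms, sum over $s$, and use (6) and $\eta r^2=20\log K$. For every $k$,
$$
Z_t^k\le\log\Phi_t\le\big(1+22(e-1)\big)\log K\le39\log K.
$$

Now count the rounds in $(K,t]$, noting that each $Z_s^k$ starts at $0$ and never decreases.

- A round with $\eta_s=\eta$ raises $\sum_kw_*^kZ_s^k$ by at least $\eta\gamma$, by (5). There are at most $39\log K/(\eta\gamma)=39r^2/(20\gamma)$ such rounds.
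- Any other round raises $\sum_kZ_s^k$ by at least $1$. There are at most $39K\log K$ such rounds.

This bounds $t-K$, and hence $T$. So the phase ends, and
$$
N_m\le\frac{39r^2}{20\gamma}+39K\log K+12K+1\le\frac{39r^2}{20\gamma}+60K\log K.
$$
Substituting the value of $\gamma$ proves Lemma 2. ∎

## Appendix D. Justification of the elimination rule

**Lemma 4.** *With probability at least $1-\delta$, every phase $m$ that is run retains $x^*$ and deletes all arms of gap greater than $2^{-(m+1)}$.*

*Proof.* Condition on the history before phase $m$, and suppose $x^*\in\mathcal X_m$. Steps 1–3 never consult a reward, so the sequence of pulls in the phase is now fixed. It is finite, by Lemma 2 with $g=\Delta_{\max}$. For $x\in\mathcal X_m\setminus\{x^*\}$ and $y=x-x^*$, the error
$$
y^T(\hat\theta_m-\theta^*)=\sum_{s\le N_m}\big(y^TV_{N_m}^{-1}x_{k_s}\big)\,\xi_s
$$
is subgaussian with variance proxy $\|y\|^2_{V_{N_m}^{-1}}$. By Lemma 1, it exceeds $2^{-(m+2)}$ with probability at most $e^{-r_m^2/8}=\delta/(K^2m^2)$. These probabilities sum, over $x$ and $m$, to at most $\pi^2\delta/(6K)<\delta$.

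Outside these events, $x^*\in\mathcal X_m$ implies
$$
\hat\theta_m^T(x-x^*)\le2^{-(m+2)}-\Delta_x\qquad\text{for all }x\in\mathcal X_m.
$$
So no arm eliminates $x^*$, while $x^*$ eliminates every $x$ with $\Delta_x>2^{-(m+1)}$. The lemma follows by induction on $m$. ∎

## Appendix E. Proof of the bound on sample complexity

Work on the event of Lemma 4. The gaps in $\mathcal X_m$ are at most $g_m$, where $g_1=\Delta_{\max}$ and $g_m=2^{-m}$ for $m\ge2$. A phase is run only if a suboptimal arm remains, so every phase has $m\le M$, and the output is $x^*$.

For these phases $r_m^2\le8\ell$. Also $D_m^2\ge\kappa^2C/\log K$, because $L_m\le2$. Hence
$$
\frac{r_m^2}{\epsilon_m^2}=4^{m+1}\max\Big\{r_m^2,\frac{r_m^4}{D_m^2C}\Big\}\le4^{m+1}\Big(8\ell+\frac{64\,\ell^2\log K}{\kappa^2C^2}\Big)=\frac{4^mFD_{\theta^*}}8.
$$
Lemma 2 now gives $N_m\le\frac{39}{40}4^mg_m^2F+60K\log K$. Summing over $m\le M$ proves (3).

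Under the two additional hypotheses we have $M=\log_2(1/\Delta_{\min})$, $4\Delta_{\max}^2\le1$ and $60K\log K\le F/40$. This gives (4) and completes the proof of Theorem 1. ∎

## Appendix F. Why the printed statement needs correction

Nothing in this appendix is used in the proof of Theorem 1.

Call the MAX player *horizon-tuned* if $w_t^k\propto\exp(z_t^k)$, where, for an absolute constant $c$,
$$
0\le z_t^k\le c\,D_m^{-2}\sqrt{t\log K}\,\max_{K<s<t}U_s^k
$$
and an empty maximum is $0$. This covers both tunings in [1]: the doubling trick of its Lemma 4, and the rate $D_m^{-2}\sqrt{8\log K/t}$ of its experiments.

**Proposition 1.** *Fix $\delta\le1/2$. Each of the following occurs on some instance, with probability greater than $\delta$.*

*(a) For any MAX player, (4) fails although $\Delta_{\max}\le1/2$.*

*(b) For any MAX player, (4) fails although $F\ge2400K\log K$, provided $\delta$ is small enough.*

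*(c) For any MAX player, the version of (4) without the factor $(\sqrt2-1)^{-2}$ fails although both side conditions hold.*

*(d) For a horizon-tuned MAX player, (4) fails although both side conditions hold.*

*Proof.* Since $W(w)\preceq I$, we always have $1/D_{\theta^*}\ge\|x^*-x\|_2^2/\Delta_x^2$ for $x\ne x^*$. This verifies $F\ge2400K\log K$ in the examples for (c) and (d).

**(a)** Take $d=1$, $\theta^*=1/4$, $x_1=1$, and $K-1$ further arms in $[-1,0]$. The gaps lie in $[1/4,1/2]$, $C\ge1$ and $D_{\theta^*}=1/16$. The right side of (4) is $O(\log^3K)$, whereas the burn-in gives $\tau\ge K$.

**(c)** Take the arms $(0,1)$ and $(\pm4/5,3/5)$, with $\theta^*=(0,5/4)$. Both gaps equal $1/2$, and $C=32/25$, $L_1=8/5$, $r_1^2=8\ell$. Equal weights on the two suboptimal arms show that $1/D_{\theta^*}\le52/9$. Put $A=\ell^2\log3/C^2$, and note that $A\ge\ell$. The claimed bound is at most $\frac{52}9(2048+256)A=13312A$.

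The vector $\lambda=(\epsilon_1/L_1,0)$ lies in $\Lambda_1$, and $(\lambda^Tx)^2\le\epsilon_1^2/4$ for every arm. The stopping rule therefore forces
$$
N_1>\frac{4r_1^2}{\epsilon_1^2}\ge\frac{64r_1^4}{D_1^2C}=\frac{1024L_1^2}{\kappa^2}A>15000A.
$$

**Common setting for (b) and (d).** Let $\mathcal X=\{e_1,\dots,e_K\}$ with $K\ge3$. Then $C=1$, $D_m^2=D^2:=2\kappa^2/\log K$ and $\epsilon_m=2^{-(m+1)}D/r_m$. For each active arm $k$ we have $\epsilon_me_k\in\Lambda_m$. So at the end of phase $m$,
$$
n^k_{N_m}>\nu_m:=\frac{r_m^2}{\epsilon_m^2}=\frac{4^{m+1}r_m^4}{D^2}. \tag{7}
$$
In both examples arm 1 is best and arms $3,\dots,K$ have the same gap. Giving weight $1/3$ to each of arms 1 and 2, and equal weights to the rest, shows that
$$
1/D_{\theta^*}\le\max\{6/\Delta_{e_2}^2,\ 3K/\Delta_{e_3}^2\}.
$$

**(b)** Take $\theta^*=(0,-1/2,-K,\dots,-K)$. Then $1/D_{\theta^*}\le24$, and the right side of (4) is $O(r_1^4\log K)$. By (7), $N_1=\Omega(Kr_1^4\log K)$. The implied constants are absolute, so one large $K$ violates (4) for all $\delta$. For that $K$, the condition on $F$ holds once $\delta$ is small.

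**(d)** Take $K=2^{m+3}$ with $m$ large, and $\theta^*=(0,-1/K,-1/2,\dots,-1/2)$. Then $1/D_{\theta^*}\le6K^2$ and $\ell\le r_m^2/4$. The right side of (4) is thus $O(K^2r_m^4\log^2K)$. A phase that never ends already violates (4), so we consider only phases that end.

We first show that arms 1 and 2 are likely to reach phase $m$. In a phase $j<m$, we have (7) and $r_j^2\ge16D^2$. So the estimated mean of a given active arm errs by more than $2^{-(j+4)}$ with probability at most $2e^{-r_j^2/8}$. With probability at least $1-4\delta/K$, no such error occurs. Both arms then survive, because $1/K+2^{-(j+3)}\le2^{-(j+2)}$.

Now consider phase $m$. The unique minimizer of $\|\lambda\|^2_{W_t}$ subject to $\lambda^T(e_i-e_j)\ge\epsilon_m$ is
$$
\epsilon_m\,\frac{w_t^je_i-w_t^ie_j}{w_t^i+w_t^j}.
$$
Its norm is at most $\epsilon_m\le D$, so every best response has this form, and $U_t^k\le\epsilon_m^2$. For $t\le K\nu_m$ it follows that
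$$
z_t^k\le\frac{c\,\epsilon_m^2\sqrt{K\nu_m\log K}}{D^2}=\frac{4c\sqrt{K\log K}}{KD}=O\Big(\frac{\log K}{\sqrt K}\Big).
$$
For large $K$ this gives $w_t^k\le2/K$, and so $n_t^1\le1+2t/K$ by Lemma 3. Then (7) forces
$$
N_m>K\nu_m/4=\Omega(K^3r_m^4\log K).
$$
This exceeds the right side of (4) by a factor $\Omega(K/\log K)$, uniformly in $\delta$. ∎

**Note 3.** Part (d) reflects a sign error in Appendix D of [1]. An inequality there is solved for $t$ by dividing by a coefficient that is later treated as negative. The following weaker bound does hold. If the MAX player has regret at most $R\sqrt u$ after $u$ rounds, then (5) and (6) give $u\gamma\le1.1r^2+R\sqrt u$ for $u=t-K$. Hence
$$
N_m\le12K+1+\frac{2.2\,r^2}{\gamma}+\frac{R^2}{\gamma^2}.
$$
So PELEG with the doubling trick is still $\delta$-PAC, by the proof of Lemma 4, but the last term cannot be discarded.
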